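\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nonlinear Prices, Search, Welfare: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main result of \citet{atayev}. The setting is Stahl's model of sequential search for a homogeneous good, with a demand elasticity that strictly increases in price. In the symmetric reservation price equilibrium, nonlinear prices yield more profit, more total surplus and less consumer surplus than linear prices. Equilibrium revenues in the two regimes are multiples of one random variable, and a buyer's loss from a linear price is convex in the revenue it raises. Together these facts give one chain of inequalities that contains all three rankings. The chain holds at every quantile of the offer distribution, so nonlinear prices harm both shoppers and nonshoppers.
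\end{abstract}

\section{Introduction}

This paper revisits the welfare effects of nonlinear prices when buyers must search. A seller who may charge a fixed fee has no reason to distort the quantity sold, so fees raise total surplus. It is less clear who receives this surplus. Offers are dispersed, and the worst offer that a buyer accepts depends on the whole distribution, which changes when fees are allowed.

\citet[Proposition 3]{atayev} answers the question for the symmetric equilibrium of the model of \citet{stahl89}, assuming that the elasticity of demand increases in price: firms gain and consumers lose. His proof, the only one we know of, treats the two sides of the market separately. Profits are ranked by comparing the supports of the two equilibrium distributions. Consumer surplus under linear prices is bounded with a two-point distribution, which reduces the problem to ranking the worst offers of the two regimes. These are ranked by taking the limit of zero search cost, differentiating both reservation equations in the search cost, and comparing the resulting integrals.

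We replace these steps with one observation. Measure an offer by the buyer's \emph{loss}, the surplus she forgoes relative to buying at marginal cost. Halving a fee halves her loss. Halving the revenue from a linear price more than halves it, because the deadweight loss shrinks faster than the revenue. Now competition spreads revenues in the same proportions in both regimes. For a given loss at the worst offer, another search is therefore worth more under linear prices, and firms must keep that loss smaller. The same observation carries the ranking from the worst offer to every other one.

Written out, the comparison consists of the two displays \eqref{eq:top} and \eqref{eq:chain}. It covers all search costs at once, involves no comparative statics, and does not use the shape of the equilibrium distribution. It also ranks payoffs in the sense of first-order stochastic dominance. We assume none of Atayev's lemmas: the two equilibria are derived together, by standard arguments, in the appendix.

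Our ingredients come from two literatures. The first studies price discrimination. Describing offers by the utility they leave to buyers follows \citet{av01}, and \citet{av10} compare linear and nonlinear prices in a differentiated duopoly. \citet{sw} apply the utility approach to advertised sales, including two-part tariffs. \citet{av19} show that an increasing elasticity makes consumer surplus concave in profit, a property that Atayev also uses. \citet{tekdir} uses the resulting chord bound in a model with captive consumers and no search.

The second studies price dispersion. The undercutting and indifference arguments in our appendix are those of \citet{varian}, \citet{bj} and \citet{stahl89}. With unit demand, the mean margin is known to be a fixed fraction of the reservation margin, which gives the latter in closed form \citep{jmw,jpw}. \citet{aw} compare dispersed prices quantile by quantile in their study of pass-through. Atayev himself notes that his two distributions differ only in their supports, and the ranking of the worst offers is his intermediate claim. Our contribution is to apply the chord bound inside the buyer's stopping condition, which makes that claim and the theorem immediate.

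Section \ref{s:model} sets out the model and Section \ref{s:eq} its equilibrium. Section \ref{s:welfare} proves the theorem. Section \ref{s:ext} treats two other search technologies, and Section \ref{s:concl} concludes.

\section{Model}\label{s:model}

A homogeneous good is sold by $n\ge2$ firms with zero marginal cost to a unit mass of buyers with quasi-linear utility. Each buyer's demand $q$ is continuous and non-increasing on $[0,\infty)$, positive and differentiable on $(0,\overline p)$, and zero from $\overline p<\infty$ on. We maintain the assumption that
\begin{equation}\label{as}
\eta(p)=-\frac{p\,q'(p)}{q(p)}\quad\text{is strictly increasing on }(0,\overline p).
\end{equation}
The largest surplus that a buyer and a firm can share is $V=\int_0^{\overline p}q(z)\,dz$.

In the \emph{linear regime} a firm's offer is a price per unit. In the \emph{nonlinear regime} it is any menu of quantities and non-negative payments from which the buyer has a best choice.\footnote{Allowing negative payments changes nothing. An offer with negative revenue is never a profitable deviation. If such offers had positive probability in a symmetric equilibrium, all firms would sometimes make them together, so they would be sold at a loss with positive probability.} A buyer may always buy nothing, but buys when indifferent. We identify an offer with the pair $(r,\ell)$, where $r$ is the revenue per buyer and $V-\ell$ is the buyer's surplus. We call $\ell$ her \emph{loss}. Total surplus is $V-\ell+r$, so $0\le r\le\ell\le V$. A two-part tariff with unit price zero and fee $t\in[0,V]$ has $r=\ell=t$.

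A linear price $p$ has $r=pq(p)$ and $\ell=\int_0^p q(z)\,dz$. Revenue vanishes at $0$ and $\overline p$ and has derivative $q(p)(1-\eta(p))$. By \eqref{as} it rises strictly to a maximum $\pi^m$ at some $p^m<\overline p$ and then falls, and $0<\eta<1$ on $(0,p^m)$. For $\pi\in[0,\pi^m]$, let $L(\pi)$ be the loss at the price $p\le p^m$ that raises revenue $\pi$. Then $L$ is continuous, $L(0)=0$, $L<V$, and on $(0,\pi^m)$ its derivative
\[
L'(\pi)=\frac{1}{1-\eta(p)}
\]
exceeds one and is strictly increasing. Thus $L$ lies above the diagonal and, being strictly convex, below its chords from the origin:
\begin{equation}\label{eq:chord}
x\pi<L(x\pi)<xL(\pi)\qquad\text{for }0<x<1,\ 0<\pi\le\pi^m.
\end{equation}

Firms choose offers simultaneously. A share $\lambda\in(0,1)$ of buyers, the \emph{shoppers}, see all offers. The \emph{nonshoppers} visit firms in random order, with free recall. Their first visit is free and each further one costs $s>0$. Every buyer takes the best offer she has seen, breaking ties uniformly at random.

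As in \citet{atayev}, we study symmetric reservation price equilibria (RPE) with passive beliefs. Firms draw offers independently from a common distribution, and this is optimal for each of them. A nonshopper whose best offer so far has loss $y$ expects another visit to save her
\[
B(y)=\E\max\{y-\ell,0\},
\]
where $\ell$ has the equilibrium distribution. While unvisited firms remain, she follows the usual reservation rule \citep{ks}: she stops if and only if $B(y)\le s$.

\section{Equilibrium}\label{s:eq}

We solve both regimes at once. Put
\[
(\Lambda(r),M)=
\begin{cases}
(r,\,V)&\text{in the nonlinear regime},\\
(L(r),\,\pi^m)&\text{in the linear regime},
\end{cases}
\]
and call $(r,\Lambda(r))$, for $r\in[0,M]$, a \emph{frontier offer}. Any other offer can be replaced by a frontier offer with strictly more revenue and no more loss: the fee $t=\ell$ in the nonlinear regime, and the price $p^m$ in the linear one.

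Suppose that nonshoppers buy at their first firm. A firm that each rival undercuts with probability $z$ then serves
\[
D(z)=\frac{1-\lambda}{n}+\lambda(1-z)^{n-1}
\]
buyers. To be indifferent between this offer and the worst one, it must collect the fraction $D(1)/D(z)$ of the highest revenue. We therefore define
\[
X=\frac{D(1)}{D(Z)},\qquad Z\text{ uniform on }(0,1).
\]
Note that $0<X<1$ and that $X$ does not depend on the regime.

\begin{lemma}\label{lem}
Each regime has a unique symmetric RPE. Nonshoppers buy at their first firm, and firms make frontier offers with revenue distributed as $X\overline r$. Here $\overline r>0$ is the largest $r\in[0,M]$ such that
\[
b(r)\equiv\Lambda(r)-\E\Lambda(Xr)\le s.
\]
\end{lemma}

The proof is in Appendix \ref{a:lem}. The condition says that a nonshopper who meets the worst offer does not wish to search again.

\subsection{Nonlinear Prices}

Frontier offers are two-part tariffs with unit price zero, and $b(r)=(1-\E X)r$. Fees are thus distributed as $X\overline t$, where
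\begin{equation}\label{eq:t}
\overline t=\min\Big\{V,\ \frac{s}{1-\E X}\Big\}.
\end{equation}
This is the equilibrium in Proposition 1 of \citet{atayev}.

\subsection{Linear Prices}

Revenues are distributed as $X\overline\pi$ for some $\overline\pi\in(0,\pi^m]$. This is the equilibrium of \citet{stahl89}. We shall not need to solve for $\overline\pi$, only to know that
\begin{equation}\label{eq:pi}
L(\overline\pi)-\E L(X\overline\pi)\le s.
\end{equation}

\section{Welfare Analysis}\label{s:welfare}

We can now prove the theorem. Its first assertion is Proposition 3 of \citet{atayev}.

\begin{proposition}\label{prop:main}
Assume \eqref{as}, and let $n\ge2$, $0<\lambda<1$ and $s>0$. In the symmetric RPE, profit and total surplus are strictly higher, and consumer surplus is strictly lower, in the nonlinear regime than in the linear one. Moreover, for shoppers and for nonshoppers alike, surplus in the linear regime first-order stochastically dominates surplus in the nonlinear regime.
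\end{proposition}

\begin{proof}
By \eqref{eq:pi} and \eqref{eq:chord},
\begin{equation}\label{eq:top}
s\ \ge\ L(\overline\pi)-\E L(X\overline\pi)\ \ge\ (1-\E X)\,L(\overline\pi).
\end{equation}
As also $L(\overline\pi)<V$, formula \eqref{eq:t} gives $L(\overline\pi)\le\overline t$. By \eqref{eq:chord} again, for every $x\in(0,1)$,
\begin{equation}\label{eq:chain}
x\overline\pi\ <\ L(x\overline\pi)\ <\ xL(\overline\pi)\ \le\ x\overline t.
\end{equation}
Give each firm the same draw of $X$ in both regimes. Each buyer then pays no search cost and buys from the same firm in both: a nonshopper from the first she visits, a shopper from the one with the lowest draw. Let $x$ be that firm's draw. By \eqref{eq:chain}, moving to nonlinear prices raises her payment from $x\overline\pi$ to $x\overline t$, raises her loss from $L(x\overline\pi)$ to $x\overline t$, and removes the deadweight loss $L(x\overline\pi)-x\overline\pi>0$. This holds for every buyer and all draws, and the claims follow.
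\end{proof}

In words, the fee that hurts a buyer exactly as much as the worst linear price would not induce her to search, so the highest equilibrium fee is at least that large. Every other offer is a proportional discount on the worst one, and such a discount is worth more to the buyer when it is taken off a linear price.

\section{Extensions}\label{s:ext}

\citet{atayev} also considers continuously distributed search costs and noisy search. Convexity of $L$ gives short proofs in these settings too. We keep assumption \eqref{as}.

\subsection{Continuous Search Cost Distribution}

Following \citet{stahl96}, let each buyer's cost of a further visit be drawn from a distribution $G$ on $[0,\infty)$ with density $g$, where $0<g(0)=G'(0)<\infty$. We impose log-concavity in the form that $1-G$ is log-concave, which holds whenever $g$ is. Like Atayev, we select the most competitive equilibrium in each regime.

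\begin{proposition}\label{prop:cont}
Under these assumptions, compare the symmetric pure-strategy equilibria with the lowest revenue. Profit and total surplus are strictly higher, and consumer surplus is strictly lower, in the nonlinear regime.
\end{proposition}

Appendix \ref{a:cont} verifies that nobody searches beyond the first firm, and that the selected fee and revenue satisfy $t^*=\min\{V,1/g(0)\}$ and $\pi^*L'(\pi^*)=1/g(0)$. Strict convexity gives $L(\pi^*)<\pi^*L'(\pi^*)$, and $L(\pi^*)<V$. Hence $\pi^*<L(\pi^*)<t^*$, which yields the three rankings just as \eqref{eq:chain} did.

\subsection{Noisy Search}

Following \citet{bj}, let there be a unit mass of firms. A round of search yields $K\in\{1,\dots,m\}$ independent offers, where $\Pr(K=k)=\mu(k)$ and $0<\mu(1)<1$. Every buyer takes the first round, and each further round costs $s$. In the definition of $B$, the loss $\ell$ is now that of the best offer in a round.\footnote{Written as an integral against the revenue distribution $F$, this expected saving has the weight $\sum_k\mu(k)[1-(1-F)^k]$. The reservation equations displayed in \citet{atayev} have $\sum_k\mu(k)(1-F)^{k-1}$ instead. We work with the expected saving.}

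\begin{proposition}\label{prop:noisy}
With noisy search each regime has a unique symmetric RPE. Profit and total surplus are strictly higher, and consumer surplus is strictly lower, in the nonlinear regime.
\end{proposition}

The reason is that \eqref{eq:top} holds for any random variable with values in $(0,1)$, including the best draw of a round. Appendix \ref{a:noisy} gives the details.

\section{Conclusion}\label{s:concl}

The welfare ranking rests on two facts. Competition fixes the distribution of revenue up to scale, whichever regime is in force. An increasing elasticity makes the buyer's loss from a linear price fall more than proportionally with revenue. Using the second fact once in the stopping condition and once at each quantile proves the theorem.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}\label{a:lem}

For $0<x<1$, the function $\Lambda(r)-\Lambda(xr)$ has derivative $\Lambda'(r)-x\Lambda'(xr)>0$ on $(0,M)$. So $b$ is strictly increasing, and it is continuous with $b(0)=0$. Hence $\overline r$ is the only $r\in(0,M]$ satisfying
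\begin{equation}\label{eq:slack}
b(r)\le s,\quad\text{with equality if }r<M.
\end{equation}
We first show, in four steps, that any symmetric RPE has the stated form.

\emph{Step 1: profit is positive and offers lie on the frontier.} Since $B(y)\le y$, a frontier offer with $0<\Lambda(r)\le s$ is accepted by all nonshoppers who start at the firm. Equilibrium profit is therefore positive. A firm's sales depend on its offer only through the loss, and weakly decrease in it: the offer does not affect who sees it, and a buyer who would take it would also take a better one. So an offer off the frontier that makes sales can be strictly improved. Let $F$ be the equilibrium distribution of revenue and $\rho>0$ the top of its support.

\emph{Step 2: $F$ has no atom.} By Step 1 an atom must be at a positive revenue. A firm making that offer ties with all its rivals with positive probability, and then gets only $1/n$ of the shoppers. An arbitrarily small cut in revenue wins all of them in that event and loses no other buyer, which raises profit.

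\emph{Step 3: $B(\Lambda(\rho))\le s$.} Otherwise, by continuity, $B(\Lambda(r))>s$ for all $r$ near $\rho$. Such an offer is taken only by buyers who have seen all $n$ offers and found it best. It earns at most $r(1-F(r))^{n-1}$, which tends to zero as $r\to\rho$. This contradicts Step 1, since offers arbitrarily close to $\rho$ earn the equilibrium profit. So nonshoppers buy at their first firm, and any frontier offer with $B(\Lambda(r))\le s$ earns $rD(F(r))$.

\emph{Step 4: revenue is distributed as $X\overline r$.} The continuous function $rD(F(r))$ equals the equilibrium profit $F$-almost surely, hence on the whole support, including at $\rho$. Thus
\[
r=\rho\,\frac{D(1)}{D(F(r))}\qquad\text{on the support of }F.
\]
As $F$ is continuous, $F(r)$ is uniform when $r$ is drawn from $F$. So revenue is distributed as $X\rho$, and $b(\rho)=B(\Lambda(\rho))\le s$. If $b(\rho)<s$ and $\rho<M$, a revenue $r$ slightly above $\rho$ would still be accepted and would earn $rD(1)>\rho D(1)$. Hence $\rho$ satisfies \eqref{eq:slack}, and $\rho=\overline r$.

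For existence, let firms make frontier offers whose revenue has the distribution $F$ of $X\overline r$. Then $B(\Lambda(\overline r))=b(\overline r)\le s$, so a frontier offer with $r\le\overline r$ earns $rD(F(r))$. Since $D$ is continuous and strictly decreasing, the support of $F$ is the interval of points $r=\overline rD(1)/D(z)$ with $z\in[0,1]$, and $F(r)=z$ at such a point. Profit is therefore $\overline rD(1)$ on the support and less below it. If a revenue $r>\overline r$ is feasible, then \eqref{eq:slack} gives $b(\overline r)=s$, so
\[
B(\Lambda(r))=s+\Lambda(r)-\Lambda(\overline r)>s.
\]
Every buyer who sees this offer also finds a better one, and it earns nothing. Offers off the frontier do no better than their replacements. \qed

\subsection{Proof of Proposition \ref{prop:cont}}\label{a:cont}

It remains to derive $t^*$ and $\pi^*$. If all firms make the same offer, no buyer with a positive search cost searches again. The offer must be a frontier offer $(r,\Lambda(r))$, since otherwise its replacement would earn more. A lower revenue attracts no additional buyers. A higher revenue $r'$ earns
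\[
\frac{r'}{n}\big[1-G\big(\Lambda(r')-\Lambda(r)\big)\big].
\]
So $r=0$ is not an equilibrium, whereas $r=M$ is. The displayed profit is log-concave in $r'$, because $\log(1-G)$ is concave and non-increasing and $\Lambda$ is convex. Thus $r\in(0,M)$ is an equilibrium if and only if the right derivative at $r'=r$ is non-positive, that is, $r\Lambda'(r)\ge1/g(0)$.

In the nonlinear regime this gives $t^*=\min\{V,1/g(0)\}$. In the linear regime, $\eta=-d\log q/d\log p$ is a monotone derivative, hence continuous, and $\eta(p^m)=1$. So $\pi L'(\pi)$ increases continuously from $0$ to $\infty$ on $(0,\pi^m)$, and the lowest equilibrium revenue solves $\pi^*L'(\pi^*)=1/g(0)$. \qed

\subsection{Proof of Proposition \ref{prop:noisy}}\label{a:noisy}

If all buyers stop after one round, a firm at quantile $z$ serves
\[
D(z)=\sum_{k=1}^m k\mu(k)(1-z)^{k-1}
\]
buyers. This function is continuous and strictly decreasing, with $D(1)=\mu(1)>0$. Define $X$ from it as before, and let $Y\in(0,1)$ be the minimum of $K$ independent copies of $X$.

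Appendix \ref{a:lem} now applies with $b(r)=\Lambda(r)-\E\Lambda(Yr)$ and three changes. In Step 1, positive profit comes from buyers whose first round yields only the firm's offer. In Step 3, an offer with $B(\ell)>s$ makes no sales at all, since another round is always available. In Step 2, an atom must for the same reason have $B(\ell)\le s$, and undercutting it wins the buyers whose first round yields $k\ge2$ offers that all tie there.

So the unique symmetric RPE has all buyers stop after one round and make payments distributed as $Y\overline r$. Relations \eqref{eq:t} and \eqref{eq:pi} hold with $Y$ in place of $X$, and so does \eqref{eq:top}. This gives \eqref{eq:chain}. Setting $x=Y$ there and taking expectations yields the three rankings. \qed

\end{document}
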